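# Tensorization without Independence: Weighted Samples and Random Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hoeffding's convex comparison between sampling without and with replacement fails when individuals are drawn with unequal weights. We show that a basic method for proving inequalities about independent draws survives. An inequality between power means that holds for one draw, whatever the rest of the sample may be, holds for the whole sample with no loss. This is true for all positive weights on a finite population, and more generally for the random greedy basis of any matroid, such as the random minimum spanning tree of a graph. Among pure hereditary set systems, it characterizes matroids. We deduce Talagrand's convex distance inequality, Shearer's inequality for independent erasures, and the tensorization of entropy and of hypercontractivity, all with the constants of the independent case. For values in $[0,1]$ we also obtain a martingale coupling between the sample sum and the binomial variable with the same mean. The proofs rest on an urn whose balls are labeled in random cohorts.

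## 1. Introduction

The usual route to tail bounds for sampling without replacement is a theorem of Hoeffding [H2, Theorem 4].

*Theorem 1.1:* (W. Hoeffding) Draw $n$ values uniformly from a finite population of real numbers. If $f$ is convex, then the expectation of $f$ at their sum is no larger without replacement than with replacement.

Luh and Pippenger [L1] explained this theorem by a martingale coupling, which they built by labeling the balls in an urn as they are drawn.

With unequal weights the theorem is false. Take three individuals with values $0,1,-1$ and weights $L,1,1$. Draw two in succession, with probabilities proportional to the remaining weights, and let $L\to\infty$. The expected absolute value of the sum tends to $1$. For two independent, identically distributed draws with the same expected counts, it tends to $3/4$.

We shall therefore transfer something else. Many of the strongest inequalities for independent variables are proved by *tensorization*: one proves the inequality for a single variable and then treats the coordinates in turn. We show that this can be done for a weighted sample, although its draws are dependent.

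Let $C$ be a finite population with weights $w(x)>0$. A *draw from* a nonempty set $B\subseteq C$ is a random element of $B$, chosen with probability proportional to its weight. We write $A+x$ and $A-x$ for adding and removing an element.

Fix a loopless matroid of rank $n\ge1$ on $C$ (see Oxley [O]). We call its independent sets *admissible*, and reserve the word "independent" for random variables. For $1\le k\le n$, let $X_k$ be a draw from the individuals $x$ not yet chosen for which $\{X_1,\ldots,X_{k-1}\}+x$ is admissible. The basis $S=\{X_1,\ldots,X_n\}$ is the *weighted sample*. There are three principal examples.

- If all sets of size at most $n$ are admissible, then $S$ is an ordinary weighted sample without replacement.
- If the admissible sets are the forests of a connected graph, then $S$ is the minimum spanning tree for independent exponential edge lengths with rates $w(x)$. Equal weights give the usual random minimum spanning tree.
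- If $C$ is divided into $n$ strata and an admissible set has at most one element in each, then $S$ consists of $n$ independent draws. Thus every finite product space is included.

For a positive random variable $Z$, put $\|Z\|_p=\mathrm{Ex}[Z^p]^{1/p}$ for real $p\ne0$, and $\|Z\|_0=\exp\mathrm{Ex}[\log Z]$. A *split basis* is an ordered pair $(T,R)$ of disjoint sets whose union is a basis. Our main result is the following.

*Theorem 1.2:* Let $p\le q$ be real, and let $\Phi$ be a positive function on split bases. Suppose that
$$\|\Phi(T+X,R)\|_q\le\|\Phi(T,R+X)\|_p \tag{1.1}$$
whenever $T$, $R$ and $B\neq\emptyset$ are disjoint, $(T\cup R)+x$ is a basis for every $x\in B$, and $X$ is a draw from $B$. Then the weighted sample satisfies
$$\|\Phi(S,\emptyset)\|_q\le\|\Phi(\emptyset,S)\|_p. \tag{1.2}$$

In applications, $\Phi(T,R)$ is the result of applying some operation to the members of $T$ and leaving those of $R$ alone. The theorem follows from a coupling, to be constructed in Section 2.

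*Proposition 1.1:* There are a random partition $\mathcal B=(B_1,\ldots,B_n)$ of $C$ into nonempty *cohorts*, and random elements $Y_k\in B_k$, with the following properties. Write $Y=\{Y_1,\ldots,Y_n\}$, and let $k(x)$ be the index of the cohort containing $x$.

- (P-1) $Y$ has the same distribution as $S$.
- (P-2) Every choice of one element from each cohort is a basis. Given $\mathcal B$, the $Y_k$ are independent draws from the $B_k$.
- (P-3) For each fixed $x\in C$, the distribution of $Y-Y_{k(x)}$ is the conditional distribution of $S-x$ given $X_1=x$.

Thus a weighted sample is a stratified sample with random strata. To condition on its first draw, one changes the choice in one stratum and *leaves the distribution of the strata unchanged*.

To deduce Theorem 1.2 we need two standard facts. A second subscript on a power mean will indicate the variable being averaged.

- (M-1) Power means are monotone, and $\|Z\|_p$ is the $p$-mean of the conditional $p$-means of $Z$.
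- (M-2) If $U$ and $V$ are independent, $h$ is positive and $p\le q$, then
$$\big\|\,\|h(U,V)\|_{p,V}\big\|_{q,U}\le\big\|\,\|h(U,V)\|_{q,U}\big\|_{p,V}.$$

The second is Minkowski's inequality. For $p>0$, apply the convexity of $\|\cdot\|_{q/p}$ to $h^p$. For $p<0$ we have $q/p\le1$, so this mean is concave, and taking the power $1/p$ reverses the inequality again. The case $p=0$ is a limit. The use of (M-2) for tensorization in product spaces goes back to Bonami [B3] and Beckner [B1].

*Proof of Theorem 1.2:* We use induction on $n$. For $n=1$, (1.2) is (1.1) with $B=C$.

Let $n\ge2$. Given $X_1=x$, the set $S-x$ is the weighted sample of the matroid obtained by contracting $x$ and deleting the resulting loops. The function $(T,R)\mapsto\Phi(T+x,R)$ satisfies (1.1) for that matroid. Define
$$h(x,\mathcal B)=\|\Phi(\{x\},Y-Y_{k(x)})\|_{p,Y\mid\mathcal B},\qquad m(\mathcal B)=\|\Phi(\emptyset,Y)\|_{p,Y\mid\mathcal B}.$$
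By the inductive hypothesis and (P-3), the conditional $q$-mean of $\Phi(S,\emptyset)$ given $X_1=x$ is at most $\|h(x,\mathcal B)\|_{p,\mathcal B}$. Let $X$ be a draw from $C$, independent of $\mathcal B$. Then (M-1) and (M-2) give
$$\|\Phi(S,\emptyset)\|_q\le\big\|\,\|h(X,\mathcal B)\|_{p,\mathcal B}\big\|_{q,X}\le\big\|\,\|h(X,\mathcal B)\|_{q,X}\big\|_{p,\mathcal B}. \tag{1.3}$$

Now fix $\mathcal B$ and $k$, and let $X'$ be a fresh draw from $B_k$. Using (M-2), (1.1) and (P-2) in turn, we get
$$\begin{aligned}
\|h(X',\mathcal B)\|_{q,X'}
&\le\big\|\,\|\Phi(\{X'\},Y-Y_k)\|_{q,X'}\big\|_{p,Y\mid\mathcal B}\\
&\le\big\|\,\|\Phi(\emptyset,Y-Y_k+X')\|_{p,X'}\big\|_{p,Y\mid\mathcal B}\\
&=m(\mathcal B).
\end{aligned}$$
This bound is the same for every cohort, so $\|h(X,\mathcal B)\|_{q,X}\le m(\mathcal B)$ by (M-1). The right side of (1.3) is therefore at most $\|m(\mathcal B)\|_p$, which equals $\|\Phi(\emptyset,S)\|_p$ by (P-1). ∎

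As a first illustration we derive a tail bound. For a basis $S$ and a nonempty family $\mathcal A$ of bases, define the *convex distance* by
$$d(S,\mathcal A)^2=\min_\nu\sum_{x\in S}\nu\{S':x\notin S'\}^2,$$
where $\nu$ ranges over probability distributions on $\mathcal A$. For independent draws the next theorem is Talagrand's inequality [T, Theorem 4.1.1], with the same constant.

*Theorem 1.3:* For every weighted sample and every nonempty family $\mathcal A$ of bases,
$$\Pr[S\in\mathcal A]\;\mathrm{Ex}\big[e^{d(S,\mathcal A)^2/4}\big]\le1.$$

*Proof:* For a real function $f$ on bases, put
$$Q(T,R)=\min_\nu\Big(\mathrm{Ex}_\nu[f]+\frac14\sum_{t\in T}\nu\{S':t\notin S'\}^2\Big),$$
where $\nu$ ranges over distributions on the bases containing $R$. We verify (1.1) for $\Phi=e^Q$, $q=1$ and $p=-1$, following Talagrand's calculation for one coordinate.

Fix $T,R,B$. For $x\in B$ let $a_x=Q(T,R+x)$, attained at $\nu_x$. Let $a=a_y$ be the least of these numbers, and put $r_x=e^{a-a_x}\in(0,1]$. For $0\le\lambda\le1$, the mixture $\lambda\nu_x+(1-\lambda)\nu_y$ is supported on bases containing $R$, and it omits $x$ with probability at most $1-\lambda$. By convexity,
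$$Q(T+x,R)\le\lambda a_x+(1-\lambda)a+(1-\lambda)^2/4.$$
Lemma 4.1.3 of [T] states that $\min_{0\le\lambda\le1}r^{-\lambda}e^{(1-\lambda)^2/4}\le2-r$ for $0<r\le1$. Hence
$$\mathrm{Ex}\big[e^{Q(T+X,R)}\big]\le e^a\big(2-\mathrm{Ex}[r_X]\big)\le\frac{e^a}{\mathrm{Ex}[r_X]}=\big\|e^{Q(T,R+X)}\big\|_{-1}.$$
Since $Q(\emptyset,S)=f(S)$, Theorem 1.2 yields
$$\mathrm{Ex}\big[e^{Q(S,\emptyset)}\big]\,\mathrm{Ex}\big[e^{-f(S)}\big]\le1.$$

Take $f=0$ on $\mathcal A$ and $f=L$ elsewhere. A minimizer for $Q(S,\emptyset)$ puts mass at most $n/(4L)$ outside $\mathcal A$. By compactness, $Q(S,\emptyset)\to d(S,\mathcal A)^2/4$ as $L\to\infty$. ∎

Suppose that $F$ is a function on bases, and that for each basis $S$ there are numbers $\alpha_x$ such that $\sum_{x\in S}\alpha_x^2\le\sigma^2$ and
$$F(S)-F(S')\le\sum_{x\in S\setminus S'}\alpha_x\qquad\text{for all bases }S'.$$
By the Cauchy–Schwarz inequality, $F(S)\ge a+t$ implies $d(S,\{F\le a\})\ge t/\sigma$. If $M$ is a median of $F(S)$, Theorem 1.3 therefore gives
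$$\Pr\big[|F(S)-M|\ge t\big]\le4e^{-t^2/(4\sigma^2)}\qquad(t>0). \tag{1.4}$$
For example, let $F$ be the largest adjacency eigenvalue of a spanning tree, with nonnegative unit eigenvector $v$, and take $\alpha_{ij}=2v_iv_j$. A tree is bipartite, so $\sigma=1$ suffices. Thus (1.4) holds with $\sigma=1$ for the random minimum spanning tree of every connected graph.

The closest earlier work is that of Ben-Hamou, Peres and Salez [B2], who adapted the urn of [L1] to unequal weights. They proved an increasing convex comparison for sums when values and weights are similarly ordered, and a sub-Gaussian bound for general sums. Their bound improves as the sample exhausts the population, an effect that we do not study. For equal weights, Talagrand's theorem on permutations [T, Theorem 5.1] gives a convex distance inequality with constant $1/16$. Paulin [P] obtained convex distance inequalities under Dobrushin-type conditions of weak dependence.

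The usual theories of negative dependence do not apply here. Inclusion events can be positively correlated, both in weighted sampling (Alexander [A1]) and in minimum spanning trees (Lyons, Peres and Schramm [L2]). Weighted samples also need not be strongly log-concave, as we shall see.

Section 2 constructs the coupling. Section 3 applies Theorem 1.2 to entropy and hypercontractivity. Section 4 recovers a martingale coupling with the binomial distribution. Section 5 shows that the matroid hypothesis is necessary.

## 2. Proof of Proposition 1.1

Place one ball for each individual in an urn, with all balls unlabeled. Perform an infinite sequence of steps, at each of which a ball is drawn with probability proportional to its weight and is then replaced.

If the ball drawn already has a label, do nothing. On the $k$-th occasion that it has no label, call it $Y_k$ and say that it is *accepted*. Then give the label $k$ to every unlabeled ball in the span $F_k$ of $\{Y_1,\ldots,Y_k\}$.

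With probability one, exactly $n$ balls are accepted, and then every ball has a label. Put $F_0=\emptyset$, and let $B_k=F_k\setminus F_{k-1}$ be the set of balls labeled $k$.

Labeling a whole cohort at once is the device of [L1, Proposition 3.1]. There the cohorts are fixed in advance, whereas here the draws create them. For ordinary sampling without replacement, the first $n-1$ cohorts are single balls and the last contains all the others.

After $k-1$ acceptances, the unlabeled balls are exactly those that can be added to $\{Y_1,\ldots,Y_{k-1}\}$ to form a larger admissible set. The next accepted ball is a draw from these. So $(Y_1,\ldots,Y_n)$ has the distribution of $(X_1,\ldots,X_n)$, which proves (P-1).

Fix a possible value of $\mathcal B$, and with it the flats $F_k$. Choose any $y_k\in B_k$ for $1\le k\le n$. We claim that $y_1,\ldots,y_k$ span $F_k$. Indeed, if $y_1,\ldots,y_{k-1}$ span $F_{k-1}$, then adding $y_k$ gives a flat of rank $k$ inside $F_k$, and this flat must be $F_k$. Thus every such choice is a basis and produces the same cohorts. Its probability is
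$$\Pr[Y_1=y_1,\ldots,Y_n=y_n]=\prod_{k=1}^n\frac{w(y_k)}{w(C\setminus F_{k-1})},$$
where $w(A)$ denotes the total weight of $A$. The denominators depend only on $\mathcal B$, which proves (P-2). (For complete graphs with equal weights, compare Gupta [G, Lemma 5.1].)

Finally, fix $x$, and run the procedure a second time on the same sequence of draws with $x$ inserted at the front. The new sequence is distributed as the original one conditioned to begin with $x$. It remains to show that, apart from $x$, the second run accepts exactly the balls in $Y-Y_{k(x)}$.

Let $A_t$ be the set of balls in the first $t$ original draws, and let $r$ be the rank function. The first run accepts draw $t$ exactly when $r(A_t)>r(A_{t-1})$. The second accepts it exactly when $r(A_t+x)>r(A_{t-1}+x)$. Let $\tau$ be the step at which $x$ receives its label in the first run. Then
$$r(A_t+x)-r(A_t)=\begin{cases}1,&t<\tau,\\0,&t\ge\tau.\end{cases}$$
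So the two runs make the same decision at every step but $\tau$. At step $\tau$, the first run accepts $Y_{k(x)}$ and the second accepts nothing. This proves (P-3). ∎

## 3. Other Inequalities That Tensorize

Let $\mu$ be the distribution of $S$, and write $D(\cdot\,\|\,\cdot)$ for relative entropy. For a set $A$, let $A_\rho$ be obtained by keeping each element independently with probability $\rho$. If $A$ has distribution $\nu$, let $\nu_\rho$ denote the distribution of $A_\rho$.

The next proposition says that a fraction $\rho$ of the sample carries at most a fraction $\rho$ of the information. For independent draws it is a form of Shearer's inequality [C2]. In that case equality holds when $\nu$ is a product, so the constant cannot be improved.

*Proposition 3.1:* For every weighted sample, every distribution $\nu$ on bases and every $0<\rho\le1$,
$$D(\nu_\rho\,\|\,\mu_\rho)\le\rho\,D(\nu\,\|\,\mu).$$

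*Proof:* We use the duality between entropy inequalities and Brascamp–Lieb inequalities (see Carlen and Cordero-Erausquin [C1]). For a real function $g$ on admissible sets, put
$$\Phi(T,R)=\mathrm{Ex}\Big[\exp\mathrm{Ex}\big[g(T_\rho\cup R_\rho)\mid R_\rho\big]\Big].$$
Fix $T,R,B$ as in Theorem 1.2. For $U\subseteq R$ and $x\in B$, let
$$a_U(x)=\exp\mathrm{Ex}\big[g\big((T_\rho\cup U)+x\big)\big],\qquad b_U=\exp\mathrm{Ex}\big[g(T_\rho\cup U)\big].$$
With $U=R_\rho$, we have
$$\Phi(T+x,R)=\mathrm{Ex}_U\big[a_U(x)^\rho b_U^{1-\rho}\big],\qquad\Phi(T,R+x)=\mathrm{Ex}_U\big[\rho a_U(x)+(1-\rho)b_U\big].$$
By (M-2) and the inequality between geometric and arithmetic means,
$$\|\Phi(T+X,R)\|_{1/\rho}\le\mathrm{Ex}_U\Big[\big(\mathrm{Ex}_X[a_U(X)]\big)^\rho b_U^{1-\rho}\Big]\le\|\Phi(T,R+X)\|_1.$$
Writing $\bar g(S)=\mathrm{Ex}[g(S_\rho)\mid S]$, we obtain from Theorem 1.2
$$\rho\log\mathrm{Ex}_\mu\big[e^{\bar g/\rho}\big]\le\log\mathrm{Ex}_{\mu_\rho}[e^g].$$
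The variational formula $D(\nu\|\mu)=\sup_h\big(\mathrm{Ex}_\nu[h]-\log\mathrm{Ex}_\mu[e^h]\big)$, with $h=\bar g/\rho$, now gives
$$\mathrm{Ex}_{\nu_\rho}[g]-\log\mathrm{Ex}_{\mu_\rho}[e^g]\le\mathrm{Ex}_\nu[\bar g]-\rho\log\mathrm{Ex}_\mu\big[e^{\bar g/\rho}\big]\le\rho\,D(\nu\|\mu).$$
Take the supremum over $g$. ∎

Let $\nu^{(j)}$ be the distribution of a uniformly chosen $j$-element subset of a basis with distribution $\nu$, and put $D_j=D(\nu^{(j)}\|\mu^{(j)})$. For positive $F$, write $\mathrm{Ent}[F]=\mathrm{Ex}[F\log F]-\mathrm{Ex}[F]\log\mathrm{Ex}[F]$.

*Proposition 3.2:* For every weighted sample and every distribution $\nu$ on bases,
$$D_1\le\frac1nD_n,\qquad D_{n-1}\le\Big(1-\frac1n\Big)D_n. \tag{3.1}$$
If $F$ is a positive function on bases and $G$ is a positive function on admissible sets of size $n-1$, then
$$\mathrm{Ent}[F(S)]\le\mathrm{Ex}\Big[\sum_{x\in S}\Big(F(S)\log\frac{F(S)}{G(S-x)}-F(S)+G(S-x)\Big)\Big]. \tag{3.2}$$

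*Proof:* The number of elements kept has the same distribution under $\nu$ and $\mu$. So Proposition 3.1 reads
$$\sum_{j=0}^n\binom nj\rho^j(1-\rho)^{n-j}D_j\le\rho D_n.$$
The two sides agree at $\rho=0$ and at $\rho=1$. Comparing derivatives at these points gives $nD_1\le D_n$ and $n(D_n-D_{n-1})\ge D_n$. This is (3.1).

For (3.2), scale $F$ and $G$ together so that $\mathrm{Ex}[F(S)]=1$, and take $\nu=F\mu$. Let $S^-$ be $S$ with a uniformly chosen element removed. The density of $\nu^{(n-1)}$ with respect to $\mu^{(n-1)}$ is $G_0=\mathrm{Ex}[F(S)\mid S^-]$. Hence
$$\mathrm{Ent}[F]=D_n\le n(D_n-D_{n-1})=n\,\mathrm{Ex}\big[F\log(F/G_0)-F+G_0\big].$$
The function $G_0$ minimizes the last expectation among positive functions of $S^-$, so we may replace it by $G$. ∎

For homogeneous strongly log-concave distributions, (3.1) is due to Cryan, Guo and Mousa [C3]. Its first half is the *entropic independence* of Anari, Jain, Koehler, Pham and Vuong [A2]. Its second half shows that the basis-exchange Gibbs sampler for $\mu$ reduces relative entropy by a factor $1-1/n$ at each step.

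Inequality (3.2) is the starting point of the entropy method. Let $Z$ be a real function on admissible sets, and put $\delta_x=Z(S)-Z(S-x)$ and $\phi(v)=e^v-v-1$. Taking both $F$ and $G$ to be $e^{uZ}$ gives
$$\mathrm{Ent}\big[e^{uZ(S)}\big]\le\mathrm{Ex}\Big[e^{uZ(S)}\sum_{x\in S}\phi(-u\delta_x)\Big]. \tag{3.3}$$
Dividing by $u^2/2$ and letting $u\to0$, we get the Efron–Stein inequality
$$\mathrm{Var}[Z(S)]\le\mathrm{Ex}\Big[\sum_{x\in S}\delta_x^2\Big]. \tag{3.4}$$

Suppose further that $0\le\delta_x\le1$ and $\sum_{x\in S}\delta_x\le Z(S)$ for every basis. Examples are the number of distinct colors in a sample and the size of a largest matching in a spanning tree. The argument of Boucheron, Lugosi and Massart [B4] now applies. Put $H(u)=\log\mathrm{Ex}[e^{uZ(S)}]$. Since $\phi(-u\delta_x)\le\delta_x\phi(-u)$, inequality (3.3) gives $(1-e^{-u})H'(u)\le H(u)$. Thus $H(u)/(e^u-1)$ is nonincreasing, with limit $\mathrm{Ex}[Z(S)]$ at zero, and so
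$$\log\mathrm{Ex}\big[e^{uZ(S)}\big]\le(e^u-1)\,\mathrm{Ex}[Z(S)]\qquad\text{for all real }u.$$
Both tails of $Z(S)$ therefore obey the Chernoff bounds of a Poisson variable with the same mean.

We turn to hypercontractivity. Suppose that each individual $x$ emits a random signal $V_x$ from a finite alphabet. The signals are independent of each other and of all draws. Let $V_A$ be the multiset of signals emitted by the members of $A$.

*Proposition 3.3:* Let $1\le p\le q$. Suppose that
$$\big\|\mathrm{Ex}[g(V_X)\mid X]\big\|_q\le\|g(V_X)\|_p$$
for every positive $g$, whenever $X$ is a draw from a nonempty subset of $C$. Then for every positive function $G$ of multisets,
$$\big\|\mathrm{Ex}[G(V_S)\mid S]\big\|_q\le\|G(V_S)\|_p.$$

*Proof:* Put $\Phi(T,R)=\|\mathrm{Ex}[G(V_T+V_R)\mid V_R]\|_p$, where $+$ is the sum of multisets. Fix $T,R,B$, and let $g_v(y)=\mathrm{Ex}[G(V_T+y+v)]$. By (M-2) and the hypothesis,
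$$\begin{aligned}
\|\Phi(T+X,R)\|_q&\le\Big\|\,\big\|\mathrm{Ex}[g_{V_R}(V_X)\mid X,V_R]\big\|_{q,X}\Big\|_{p,V_R}\\
&\le\|g_{V_R}(V_X)\|_p=\|\Phi(T,R+X)\|_p.
\end{aligned}$$
Apply Theorem 1.2. ∎

We do not know whether $D_j\le(j/n)D_n$ for $1<j<n-1$, as is the case for strongly log-concave distributions. Proposition 3.1 gives only binomial averages of these inequalities.

## 4. A Martingale Coupling with the Binomial Distribution

The example in Section 1 uses three values. With two values, Theorem 1.1 remains true for all weights and all matroids, provided that the expectations are matched.

*Proposition 4.1:* Let $S$ be a weighted sample and let $c:C\to[0,1]$. Put $Z=\sum_{x\in S}c(x)$ and $m=\mathrm{Ex}[Z]$. Let $W$ be binomial with $n$ trials and success probability $m/n$. Then $\mathrm{Ex}[f(Z)]\le\mathrm{Ex}[f(W)]$ for every convex $f:\mathbf R\to\mathbf R$. Equivalently, $Z$ and $W$ can be coupled so that $\mathrm{Ex}[W\mid Z]=Z$.

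*Proof:* The equivalence is Strassen's theorem [S].

We first reduce to values $0$ and $1$. Replace each $x$ by two parallel elements, a red one of weight $c(x)w(x)$ and a blue one of weight $(1-c(x))w(x)$, omitting any of weight zero. The new sample is $S$ with independent colors. Its number of red elements has conditional expectation $Z$ given $S$. By Jensen's inequality it suffices to treat this number. So assume that $c$ takes values in $\{0,1\}$, and normalize $w(C)=1$.

We use induction on $n$. For $n=1$ there is equality. Let $n\ge2$ and put $\Delta_i=f(i+1)-f(i)$. For $j\in\{0,1\}$ and $0\le s\le n-1$, let
$$U_j(s)=\mathrm{Ex}[f(j+W_s)],$$
where $W_s$ is binomial with $n-1$ trials and mean $s$. As a Bernstein polynomial of a convex function, $U_j$ is convex. Extend it to a convex function on $\mathbf R$ by its tangents at the two endpoints. These have slopes $\Delta_j$ and $\Delta_{j+n-2}$.

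Let $t_k$ be the probability that a draw from the cohort $B_k$ is red. By Proposition 1.1,
$$\mathrm{Ex}[Z-c(x)\mid X_1=x]=m-\mathrm{Ex}[t_{k(x)}].$$
The inductive hypothesis and Jensen's inequality give
$$\begin{aligned}
\mathrm{Ex}[f(Z)]&\le\sum_xw(x)\,U_{c(x)}\big(m-\mathrm{Ex}[t_{k(x)}]\big)\\
&\le\mathrm{Ex}\Big[\sum_{k=1}^nw(B_k)\big(t_kU_1(m-t_k)+(1-t_k)U_0(m-t_k)\big)\Big].
\end{aligned}$$
It remains to prove that, for $0\le t\le1$,
$$tU_1(m-t)+(1-t)U_0(m-t)\le\mathrm{Ex}[f(W)]. \tag{4.1}$$

If $0\le m-t\le n-1$, the left side is the expectation of $f$ at a sum of $n$ independent Bernoulli variables with total mean $m$. Hoeffding [H1, Theorem 3] showed that such an expectation is largest when the success probabilities are equal. This gives (4.1).

If $m-t<0$, the left side equals
$$f(0)+m\Delta_0+(m-t)\,t\,(\Delta_1-\Delta_0)\le f(0)+m\Delta_0.$$
If $m-t>n-1$, then $\Delta_{n-2}\le\Delta_{n-1}$ shows that it is at most $f(n-1)+(m-n+1)\Delta_{n-1}$. In both cases the bound is the value at $m$ of an affine function that is at most $f$ at every integer. So it is at most $\mathrm{Ex}[f(W)]$. ∎

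In particular, the binomial Chernoff bound that [L1] transfers to the hypergeometric distribution also holds for the number of red balls in any weighted sample, with success probability $m/n$.

The proposition also limits positive correlations. Put $\pi_x=\Pr[x\in S]$. For $x\ne y$ and small $\varepsilon>0$, take $c(x)=\varepsilon/\pi_x$, $c(y)=\varepsilon/\pi_y$ and $c=0$ elsewhere. Applying the proposition to the number of red elements, with $f(v)=v(v-1)$, gives
$$\Pr[x,y\in S]\le2\Big(1-\frac1n\Big)\pi_x\pi_y.$$
Huh, Schröter and Wang [H3] proved this bound for bases chosen with probability proportional to the product of their weights. For the minimum spanning tree with identically distributed lengths, Gupta [G] proved it with the constant $8$, answering a question of R. Lyons.

## 5. The Scope of the Method

The sampling procedure and the statement of Theorem 1.2 make sense for any *pure hereditary* family of admissible sets. By this we mean a family closed under taking subsets, whose maximal members (the bases) all have size $n$.

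*Proposition 5.1:* If Theorem 1.2 holds for a pure hereditary family under every choice of positive weights, then the family is a matroid.

*Proof:* The derivation of (3.4) from Theorem 1.2 did not use the exchange axiom. Hence $\mathrm{Var}\big[|S\cap K|\big]\le\mathrm{Ex}\big[|S\cap K|\big]$ for every $K\subseteq C$ and all weights.

Suppose the family is not a matroid. Then there are admissible $I,J$ with $|J|=|I|+1$ such that no element of $J\setminus I$ can be added to $I$. Choose them with $|I\setminus J|$ as small as possible. By heredity there is some $a\in I\setminus J$. Put $A=I-a$.

Apply minimality to $A$ and $J-y$, for any $y\in J\setminus I$. This gives $b\in J\setminus I$ with $A+b$ admissible. Apply it again to $A+b$ and $J$. This gives another element $b'\in J\setminus I$ with $A+b+b'$ admissible. By the choice of $I$ and $J$, neither $A+a+b$ nor $A+a+b'$ is admissible.

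Give weight $L^2$ to the members of $A$, weights $8L,L,L$ to $a,b,b'$, and weight $1$ to everything else. As $L\to\infty$, the members of $A$ are drawn first with probability tending to one. Then $|S\cap\{b,b'\}|$ is $0$ with limiting probability $4/5$, and $2$ with limiting probability $1/5$. Its variance tends to $16/25$ and its mean to $2/5$, a contradiction. ∎

Finally, we show that our results are not instances of strong log-concavity. Under a homogeneous strongly log-concave distribution, the number of sampled elements in a fixed set has a log-concave distribution (see Brändén and Huh [B5]).

Draw $n$ balls without replacement from three balls of weight $1$ and $n$ balls of weight $\varepsilon$. Let $P_j$ be the probability of drawing exactly $j$ heavy balls. Summing over the positions of the heavy draws, we find as $\varepsilon\to0$ that
$$\begin{aligned}
P_0&=(1+o(1))\,n!\,3^{-n}\varepsilon^n,\\
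P_1&\le(3+o(1))\,n!\,2^{1-n}\varepsilon^{n-1},\\
P_2&\ge\big(\tfrac12+o(1)\big)\,n!\,\varepsilon^{n-2}.
\end{aligned}$$
Thus $P_0P_2/P_1^2\ge(1+o(1))(4/3)^n/72$. For $n\ge15$ and small $\varepsilon$ this exceeds $1$, so log-concavity fails.

It would be interesting to know whether Theorem 1.2 has a counterpart for uniform spanning trees, with (1.1) assumed for every distribution of the single draw.
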